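\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\nat}{\mathrm{nat}}
\allowdisplaybreaks

\begin{document}

\title{Optimal control for identical isolated SIR regions sharing hospital beds:\\
snake order in the small-capacity limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ identical regions, each with its own SIR epidemic and quarantine policy, which do not infect one another but share their hospital beds. The number of ever-infected individuals is minimised under a bound $K$ on the mean prevalence and a bound on the amount of quarantine in each region. Strict quarantine is assumed to bring the reproduction number from $R>1$ to below one. We solve the problem in the limit $K\to0$, for an initial prevalence $y_0\le K$ with $K\ln y_0\to0$ and a long enough intervention period. We obtain the least amount of quarantine that protects the hospitals, and the exponential rate at which further quarantine reduces the overshoot beyond herd immunity. Above this threshold, when the quarantine bound is more restrictive than the deadline, all optimal trajectories approach a single schedule, up to relabelling. The regions occupy all the beds in turn, in the order $1,\dots,n,n,\dots,1$, and the first turn of each ends when its susceptible fraction is $1/\sqrt R$. If only the national average of quarantine is bounded, they take one turn each. For fixed $K$, we give an explicit sufficient condition under which a common four-phase policy can be improved.
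\end{abstract}

\maketitle

\section{Introduction}

An epidemic without a vaccine confronts a government with two limited resources: hospital beds, and the willingness of the population to live under quarantine. The SIR model of Kermack and McKendrick \cite{KM}, with a reproduction number that depends on time, is the simplest setting in which to ask how both should be spent.

For a single population much is known. The final size of the epidemic was minimised over a fixed intervention period by Ketcheson \cite{Ketcheson} and Bliman et al.\ \cite{Bliman}, and under an $L^1$ bound on the control in \cite{Balderrama22,Britton}. Miclo, Spiro and Weibull \cite{Miclo} found the cheapest control that keeps the prevalence below a threshold (see also \cite{Avram}), and Molina and Rapaport \cite{Molina} found the lowest peak for a given cost. Balderrama, Prieto, S\'anchez de la Vega and Vazquez \cite{BPSV} minimised the {\bf final size} subject to both a {\bf hospital capacity} $K$ and a {\bf tolerance} $\tau$, the longest strict quarantine that the population accepts. Their optimal control waits, holds the prevalence at $K$, applies a strict quarantine and then lifts it.

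The two restrictions of \cite{BPSV} behave differently when a country is divided into regions. A bed that one region does not need can be lent to another, whereas the tolerance of its inhabitants cannot. This suggests a question. \emph{If identical regions share their beds, and none may be quarantined for more than $\tau$, should they all follow the same policy?} Holding the prevalence constant takes less effort as immunity accumulates, so a region gains by having its epidemic early. But the regions that wait for it pay more, and it is not evident that all can gain at once.

We show that they can, and we determine how. Our main result, Theorem~\ref{th:main}, concerns $n$ regions of equal size with no transmission between them. It assumes that strict quarantine brings the reproduction number from $R>1$ to below one, that $K$ is small, that the initial prevalence is not exponentially small in $1/K$, and that the intervention period is long enough to reach herd immunity. To leading order, the least tolerance that protects the hospitals is then proportional to
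\begin{equation}\label{eq:means}
\frac{R-1}{K}\left[1-\frac1n\,\frac{\ln R}{R-1}-\Big(1-\frac1n\Big)\frac1{\sqrt R}\right].
\end{equation}
As $n$ grows, the logarithmic mean of $1$ and $R$ gives way to their geometric mean. For larger tolerances, provided the deadline is not the tighter restriction, every control that minimises the final size makes the regions take turns in approximately the {\bf snake order} $1,\dots,n,n,\dots,1$. First turns end at the susceptible fraction $1/\sqrt R$, whatever $n\ge2$ is. If only the national average of quarantine is bounded, each region takes one turn, and the harmonic mean $2R/(R+1)$ replaces $\sqrt R$ in \eqref{eq:means}. Theorem~\ref{th:finite} adds a test for the failure of the common policy that involves no limit.

That desynchronised waves allow beds to be shared is a known observation; see Contreras et al.\ \cite[M8]{Contreras}. Regional policies are studied by simulation in \cite{DellaRossa} and as a game in \cite{Li}. For SIS epidemics with limited treatment, it is known that equalising infection between regions can be a poor policy \cite{Rowthorn}. Serving jobs one at a time to reduce a total waiting cost is classical in scheduling \cite{Smith}, and reversing the order of turns is a familiar device for fairness \cite{Brams,Turns}. We know of no earlier solution of the control problem considered here. In it the turns are not given in advance: their number, lengths and order all result from optimising over measurable controls. The key step is an exact identity for the costs of the regions, each weighted by its susceptible fraction at one particular instant (Lemma~\ref{le:identity}).

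Section~\ref{se:problem} sets up the problem. Section~\ref{se:necessary} bounds every admissible control by a scheduling problem, which we solve exactly. Section~\ref{se:char} constructs controls that attain the bound and proves the two theorems. Section~\ref{se:num} evaluates the formulas and Section~\ref{se:summary} concludes. One computation is left to the Supplement.

\section{Problem statement and preliminaries}\label{se:problem}

We measure time in mean infectious periods. For a recovery rate $\gamma$, every time below should be multiplied by $\gamma$. Fix reproduction numbers $0\le\sigma_s<1<\sigma_f$ for strict quarantine and for free circulation, and write $R=\sigma_f$. The susceptible and infected fractions of region $j\in\{1,\dots,n\}$ obey
\begin{equation}\label{eq:sir}
x_j'=-\sigma_jx_jy_j,\qquad y_j'=\sigma_jx_jy_j-y_j,\qquad (x_j,y_j)(0)=(1-y_0,y_0),
\end{equation}
where $0<y_0\le K<1$. The controls $\sigma_j$ are measurable, take values in $[\sigma_s,R]$, and equal $R$ after the deadline $T$. The regions have equal populations and share their beds, so the hospital constraint is
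\begin{equation}\label{eq:cap}
\frac1n\sum_{j=1}^ny_j(t)\le K,\qquad t\in[0,T].
\end{equation}
The {\bf load} of region $j$ is its amount of quarantine, expressed as a duration of strict quarantine:
\[
\tau_j=\frac1{R-\sigma_s}\int_0^T\big(R-\sigma_j(t)\big)\,dt .
\]
We maximise $J=\frac1n\sum_jx_{j,\infty}$, where $x_{j,\infty}=\lim_{t\to\infty}x_j(t)$, subject to \eqref{eq:cap} and one of the restrictions
\[
\max_j\tau_j\le\tau\quad\text{({\bf regional problem})},\qquad
\frac1n\sum_j\tau_j\le\tau\quad\text{({\bf national problem})}.
\]
A control satisfying the restrictions is called admissible. The admissible set is weak-$*$ compact, and $J$ is continuous on it because \eqref{eq:sir} is affine in the controls. Hence an optimal control exists whenever an admissible one does.

For $n=1$ both problems reduce to that of \cite{BPSV}. Under hypotheses on the junction points, Theorem~IV.1 of that article gives an optimal control of the form
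\begin{equation}\label{eq:four}
\sigma(t)=\begin{cases}
R,&0\le t\le t_1,\\
1/x(t),&t_1<t\le t_2\quad(\text{where }y=K),\\
\sigma_s,&t_2<t\le t_2+\mu,\\
R,&t>t_2+\mu .
\end{cases}
\end{equation}
This is our benchmark, but our proofs do not depend on its optimality.

We shall use the classical first integral of the free epidemic. Omitting the index of the region, put
\[
\psi(x)=x-\frac{1+\ln(Rx)}R,\qquad P=y+\psi(x),\qquad q=x+y .
\]
The function $\psi$ is strictly convex, with minimum $\psi(1/R)=0$. Direct computation gives
\begin{equation}\label{eq:P}
q'=-y,\qquad P'=-\frac{R-\sigma}{R}\,y,\qquad P\ge\max\{y,\psi(q)\},\qquad (\ln P)'\ge-\frac{R-\sigma}R .
\end{equation}
Since $y\to0$ and $x_\infty<1/R$ \cite{Hethcote}, the limit $x_\infty$ is the smaller root of $\psi(x_\infty)=P(T)$. We call $1/R-J>0$ the {\bf overshoot}.

Throughout, we write
\[
S=1-\frac1R,\qquad T_h=\frac SK,\qquad \rho=1-\frac{\sigma_s}R,\qquad \ell=1+\ln\frac1{y_0}.
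\]
Thus $T_h$ is the time needed to reach herd immunity with full hospitals, and $\ell\ge1+\ln(1/K)$. Constants $C$ and those implied by $O(\cdot)$ depend only on $n,\sigma_s,R$, and never on $K,y_0,\tau,T$.

Except in Theorem~\ref{th:finite}, we assume $K\le\min\{1/2,S\}$. Then $P\le P(0)<1$. Also $x\ge e^{-R}/2$, because $\int_0^\infty y\,dt\le1$. On $[e^{-R}/2,1]$ we have
\begin{equation}\label{eq:quad}
C^{-1}(x-1/R)^2\le\psi(x)\le C(x-1/R)^2 .
\end{equation}
Consequently the overshoot is governed by the worst region:
\begin{equation}\label{eq:E}
\ln\Big(\frac1R-J\Big)=-\frac E2+O(1),\qquad\text{where }E=\min_j\ln\frac1{P_j(T)}>0 .
\end{equation}

Finally, define
\[
L=\ln R,\qquad G=\frac{R-1}{\sqrt R},\qquad H=\frac{R^2-1}{2R},\qquad
G_n=\frac{L+(n-1)G}n,\qquad H_n=\frac{L+(n-1)H}n .
\]
Since $G=2\sinh(L/2)$ and $H=\sinh L$, we have $L<G<H$. The thresholds of the two problems will be
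\begin{equation}\label{eq:thresholds}
\tau_{\reg}=\frac{R-1-G_n}{(R-\sigma_s)K},\qquad
\tau_{\nat}=\frac{R-1-H_n}{(R-\sigma_s)K}.
\end{equation}

\section{Necessary conditions for an optimal control}\label{se:necessary}

In this section $T\ge T_h$. We follow each region on the slow time scale $s=Kt$ through
\[
\zeta_j(s)=\max\{q_j(s/K),\,1/R\},\qquad s\in[0,S].
\]
For a function $\zeta:[0,S]\to[1/R,1]$ we put
\[
I(\zeta)=\int_0^S\frac{ds}{\zeta(s)} .
\]
Holding the prevalence constant costs $R-1/x$ per unit time, whatever its level. The first lemma shows that no control, however irregular, does substantially better.

\begin{lemma}\label{le:load}
For every control and every $j$,
\[
(R-\sigma_s)\tau_j\ \ge\ \frac{R-1-I(\zeta_j)}K+R\ln\frac1{P_j(T)}-C\ell ,
\]
where $C$ depends only on $R$.
\end{lemma}

\begin{proof}
We omit $j$. Let $\theta$ be the largest $t\in[0,T_h]$ with $q(t)\ge1/R$. From $(\ln(y/x))'=\sigma q-1$ we obtain
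\[
\frac d{dt}\,\frac{\ln(y/x)}q=\sigma-\frac1q+\frac{y\ln(y/x)}{q^2},
\]
and therefore
\[
\int_0^\theta(R-\sigma)\,dt=\int_0^\theta\Big(R-\frac1q\Big)dt
+\frac{\ln(x(\theta)/y(\theta))}{q(\theta)}+\ln\frac{y_0}{1-y_0}
+\int_0^\theta\frac{y\ln(y/x)}{q^2}\,dt .
\]
The first term on the right equals $(R-1-I(\zeta))/K$. The second is at least $q(\theta)^{-1}\ln(1/P(\theta))-C$, since $y\le P$ and $x\ge e^{-R}/2$. The third is at least $-\ell$. For the fourth, note that
\[
y\ln(x/y)\le y\ln(1/K)+y\ln(K/y)\le y\ln(1/K)+K .
\]
As $\int y\,dt\le1$ and $K\theta\le1$, this term is at least $-R^2\ell$.

On the remaining interval, \eqref{eq:P} gives $\int_\theta^T(R-\sigma)\,dt\ge R\ln P(\theta)-R\ln P(T)$. Adding the two estimates yields the claim, apart from the term
\[
-\Big(R-\frac1{q(\theta)}\Big)\ln\frac1{P(\theta)} .
\]
By $P\ge\psi(q)$ and \eqref{eq:quad} we have $0\le R-1/q(\theta)\le C\sqrt{P(\theta)}$. Since $P(\theta)<1$, this term is bounded.
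\end{proof}

\begin{lemma}\label{le:deadline}
If \eqref{eq:cap} holds, then $E\le\rho(T-T_h)+C\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:cap}, the mean of the $q_j(t)$ is at least $1-Kt$ on $[0,T]$. At $t=T_h-1$ some region therefore has $q_j\ge1/R+K$, and so $P_j\ge K^2/C$. From then on $(\ln P_j)'\ge-\rho$.
\end{proof}

A {\bf schedule} is a family $\xi=(\xi_1,\dots,\xi_n)$ of non-increasing functions $[0,S]\to[1/R,1]$ such that
\begin{equation}\label{eq:schedule}
\frac1n\sum_j\xi_j(s)=1-s .
\end{equation}
Each $\xi_j$ then goes from $1$ to $1/R$ and is Lipschitz, with $-n\le\xi_j'\le0$.

\begin{lemma}\label{le:dominate}
If \eqref{eq:cap} holds, there is a schedule $\xi$ with $\xi_j\le\zeta_j$ for all $j$.
\end{lemma}

\begin{proof}
The function $h(s)=1-\frac1n\sum_j\zeta_j(s)$ is continuous and non-decreasing, and $0\le h(s)\le s$ by \eqref{eq:cap}. Where $h$ is constant, so is every $\zeta_j$. Thus $\xi_j(h(s))=\zeta_j(s)$ defines $\xi$ on $[0,h(S)]$. Extend it affinely to $\xi_j(S)=1/R$. The result is a schedule, and $\xi_j(s)\le\xi_j(h(s))=\zeta_j(s)$.
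\end{proof}

To make the loads small we must therefore find the schedules with the largest minimum, or the largest mean, of the numbers $I_j=I(\xi_j)$.

A {\bf turn} of region $j$ from $\alpha$ to $\beta$ is an interval of length $(\alpha-\beta)/n$ on which $\xi_j$ decreases from $\alpha$ to $\beta$ while the other components are constant. Put $b=1/\sqrt R$. In the {\bf snake}, regions $1,\dots,n$ take turns from $1$ to $b$, and then regions $n,\dots,1$ take turns from $b$ to $1/R$. In the {\bf queue}, regions $1,\dots,n$ take turns from $1$ to $1/R$.

For $a\in[1/R,1]$ define the non-negative function
\[
r_a(x)=\begin{cases}(1-x)(x-a)/x,&a\le x\le1,\\ (a-x)(Rx-1)/x,&1/R\le x\le a.\end{cases}
\]
It measures the gap between $a/x$ and its two chords:
\begin{equation}\label{eq:chord}
\frac ax+r_a(x)=\begin{cases}a+(1-x),&a\le x\le1,\\ aR-(Rx-1),&1/R\le x\le a.\end{cases}
\end{equation}
Integrating \eqref{eq:chord} and completing the square, we find
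\begin{equation}\label{eq:square}
\int_{1/R}^1r_a(x)\,dx=\frac{R-1}2\Big(a^2+\frac1R\Big)-aL=a(G-L)+\frac{R-1}2(a-b)^2 .
\end{equation}

\begin{lemma}\label{le:identity}
Let $\xi$ be a schedule, let $A\in[1/R,1]$, and put $a_j=\xi_j(1-A)$. Then the mean of the $a_j$ is $A$, and
\begin{equation}\label{eq:identity}
\frac1n\sum_j\Big(a_jI_j+\int_0^Sr_{a_j}(\xi_j)\,ds\Big)=\frac{R-1}2\Big(A^2+\frac1R\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is \eqref{eq:schedule}. Let $c=1-A$. We have $\xi_j\ge a_j$ on $[0,c]$ and $\xi_j\le a_j$ on $[c,S]$. Since $c+R(S-c)=(R-1)A$, equation \eqref{eq:chord} shows that the $j$th summand equals
\[
(R-1)Aa_j+\int_0^c(1-\xi_j)\,ds-\int_c^S(R\xi_j-1)\,ds .
\]
This is affine in $\xi_j$, so its mean is determined by \eqref{eq:schedule}. That mean is
$(R-1)A^2+\frac12(1-A)^2-\frac R2(A-1/R)^2$, which is the right-hand side of \eqref{eq:identity}.
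\end{proof}

\begin{lemma}\label{le:snake}
Every schedule satisfies $\min_jI_j\le G_n$. Equality holds if and only if the schedule is the snake, up to relabelling, and then $I_j=G_n$ for all $j$.
\end{lemma}

\begin{proof}
Take $A=b$ in Lemma~\ref{le:identity}, so that the right-hand side is $Gb=\frac1n\sum_jGa_j$. By a change of variables,
\[
\int_0^Sr_{a_j}(\xi_j)\,ds=\frac1n\int_{1/R}^1r_{a_j}(x)\,dx+\int_0^Sr_{a_j}(\xi_j)\Big(1+\frac{\xi_j'}n\Big)ds .
\]
Inserting this and \eqref{eq:square} into \eqref{eq:identity}, and using $G_n=G-(G-L)/n$, we obtain
\begin{equation}\label{eq:key}
\sum_ja_j(G_n-I_j)=\frac{R-1}{2n}\sum_j(a_j-b)^2+\sum_j\int_0^Sr_{a_j}(\xi_j)\Big(1+\frac{\xi_j'}n\Big)ds .
\end{equation}
Every term on the right is non-negative and $a_j>0$. Hence $\min_jI_j\le G_n$.

Suppose that equality holds. Then both sides of \eqref{eq:key} vanish. Thus $I_j=G_n$ and $a_j=b$ for all $j$, and $\xi_j'=-n$ almost everywhere on the set where $\xi_j\notin\{1,b,1/R\}$. Put $c=1-b$. The intervals $\{b<\xi_j<1\}$ lie in $[0,c]$ and have length $c/n$. They are disjoint, because the slopes add up to $-n$, so they fill $[0,c]$ up to endpoints. In the same way the intervals $\{1/R<\xi_j<b\}$, of length $bc/n$, fill $[c,S]$. The schedule therefore consists of a round of turns from $1$ to $b$ followed by a round of turns from $b$ to $1/R$.

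Consider any such schedule, and let region $j$ have positions $k_j$ and $l_j$ in the two rounds. Its own turns contribute $L/n$ to $I_j$. A turn of another region contributes $c/n$ if it precedes the turn of $j$ in the same round, and $c\sqrt R/n$ if it follows it. Hence
\[
I_j=\frac Ln+\frac cn\Big[(k_j+l_j-2)+(2n-k_j-l_j)\sqrt R\Big].
\]
This is strictly decreasing in $k_j+l_j$. Since $c(1+\sqrt R)=G$, it equals $G_n$ exactly when $k_j+l_j=n+1$. So equality holds precisely when the second round reverses the first.
\end{proof}

\begin{lemma}\label{le:queue}
Every schedule satisfies $\frac1n\sum_jI_j\le H_n$. Equality holds if and only if the schedule is the queue, up to relabelling.
\end{lemma}

\begin{proof}
For fixed $s$, the strictly convex function $\sum_j1/\xi_j$ attains its maximum on the section \eqref{eq:schedule} of $[1/R,1]^n$ only at vertices. These are the points with at most one coordinate in $(1/R,1)$, and they are permutations of one another. The queue is at a vertex for every $s$, so it is optimal. For it,
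\[
I_j=\frac Ln+\frac Sn\big[(j-1)+(n-j)R\big],
\]
and the mean of these numbers is $H_n$. By continuity, any other optimal schedule is also at a vertex for every $s$. Its intervals $\{1/R<\xi_j<1\}$ are then disjoint, so it is a relabelled queue.
\end{proof}

\begin{remark}
Identity \eqref{eq:identity} also describes the compromise between the two objectives. Let $I_{\min}$ and $\bar I$ be the minimum and the mean of the $I_j$, and take $A=I_{\min}/(R-1)\in[1/R,1]$. As $a_j\ge1/R$,
\[
\frac{\bar I-I_{\min}}R\le\frac1n\sum_ja_j(I_j-I_{\min})\le\frac{R-1}2\Big(\frac1R-A^2\Big),
\qquad\text{that is,}\qquad
\bar I\le H-\frac{(I_{\min}-S)^2}{2S}.
\]
This parabola is sharp for $I_{\min}\in[S,G]$ as $n\to\infty$. Indeed, let a fraction $1-\nu$ of the regions form a queue, followed by a snake of the others. Then $I_{\min}\to S+\nu(G-S)$ and $\bar I\to H-\nu^2(H-G)$, while $(G-S)^2=2S(H-G)$.
\end{remark}

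\section{Characterisation of the optimal control}\label{se:char}

We now show that the bounds of the previous section are attained up to errors of order $\ell$. During its turn a region follows the pattern \eqref{eq:four}, using almost all the beds.

\begin{lemma}\label{le:construct}
There are $C_1,\delta>0$, depending only on $n,\sigma_s,R$, with the following property. Let $\xi$ be the snake or the queue, let $K\ell\le\delta$ and $m\ge C_1\ell$, and let $T\ge T_h+m+C_1\ell$. Then some control satisfies \eqref{eq:cap} and
\[
\tau_j\le\frac{R-1-I(\xi_j)}{(R-\sigma_s)K}+m+C_1\ell\quad\text{for all }j,
\qquad E\ge\rho m-C_1 .
\]
\end{lemma}

\begin{proof}
Put $y_-=Ky_0\le K^2$ and $y_+=nK(1-2K)$. We use three operations.
\begin{itemize}
\item \emph{Holding} is the feedback $\sigma=1/x$. It is allowed while $x\ge1/R$, keeps $y$ constant and gives $x'=-y$.
\item \emph{Suppressing} is $\sigma=\sigma_s$. It gives $y'/y\le-(1-\sigma_s)$.
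\item \emph{Releasing} is $\sigma=R$. It gives $y'/y\ge(\sqrt R-1)/2$ while $x\ge(b+1/R)/2$.
\end{itemize}
With either of the last two rates, a passage between two levels of $y$ in $[y_-,nK]$ takes time $O(\ell)$ and has $\int y\,dt=O(K)$. It therefore changes $x$ by $O(K)$.

The function $g(x)=\ln(Rx)-\sigma_s(x-1/R)$ satisfies $g(1/R)=0$ and $g'\ge1-\sigma_s$ on $(0,1]$. For small $\delta$ there is thus an $\hat x\ge1/R$ with $g(\hat x)=\sigma_sy_+$, and $\hat x=1/R+O(K)$.

All regions begin by suppressing until $y=y_-$, and then hold. The turns of $\xi$ are then carried out in order. In a turn from $\alpha$ to $\beta$, the region concerned
\begin{enumerate}
\item releases until $y=y_+$;
\item holds until $x=\beta$ if $\beta=b$, or until $x=\hat x$ if $\beta=1/R$;
\item suppresses until $y=y_-$, at which time the next turn begins.
\end{enumerate}
If $\beta=b$, the region then holds until its second turn. If $\beta=1/R$, it prolongs step 3 to a total length $m$ and then releases for ever. This is possible when $C_1$ is large.

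For small $\delta$, each turn starts with $x=\alpha+O(K)$ and lasts $(\alpha-\beta)/(nK)+O(\ell)$. This follows by induction over the at most $2n$ turns. The time already elapsed is $O(1/K)$, so holding at $y_-$ has changed $x$ by only $O(K)$. Since $\alpha\ge b$, step 1 takes time $O(\ell)$ and changes $x$ by $O(K)$, as does step 3. Step 2 then takes time $(\alpha-\beta+O(K))/y_+$.

Let $s_j$ be the end of the last turn of region $j$ in $\xi$, and let $e_j$ be the time at which its final suppression begins. Extend $\xi_j$ by $1/R$ beyond $S$. We have shown that $e_j=s_j/K+O(\ell)$ and that $x_j(t)=\xi_j(Kt)+O(K\ell)$ on $[0,e_j]$. In particular, all restrictions end by $T_h+m+O(\ell)$. On $[0,e_j]$ the region holds except for a time $O(\ell)$, so
\[
\int_0^{e_j}(R-\sigma_j)\,dt=\int_0^{e_j}\Big(R-\frac1{x_j}\Big)dt+O(\ell)=\frac{R-1-I(\xi_j)}K+O(\ell).
\]
The final suppression adds $m$ to the load, which proves the bound on $\tau_j$.

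During that suppression $g(x)-\sigma_sy$ is constant, and hence zero. Thus $0\le x-1/R\le y/(1-\sigma_s)$. It follows that $y'/y=-\rho+O(y)$ and $P=y+O(y^2)\le2y$. At its end we therefore have $P\le\min\{Ce^{-\rho m},2y_-\}$. Afterwards $P$ is constant and $y\le P$. This proves the bound on $E$.

Before the first turn every $y_j$ is at most $y_0\le K$. Later, one region has $y_j\le y_+$ and the others have $y_j\le2K^2$. Since $y_++2(n-1)K^2\le nK$, constraint \eqref{eq:cap} holds.
\end{proof}

In the next statement, $(\tau_*,\xi^*)$ denotes $\tau_{\reg}$ and the snake for the regional problem, and $\tau_{\nat}$ and the queue for the national problem. We extend $\xi_j^*$ by $1/R$ beyond $S$, and write $\chi_j$ for the indicator function of the turns of region $j$.

\begin{theorem}\label{th:main}
Let $n\ge1$ and $0\le\sigma_s<1<R$. There are $C_0,\delta>0$, depending only on these parameters, such that the following holds for both problems whenever $0<y_0\le K$, $K\ell\le\delta$ and $T\ge T_h$. Put
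\[
\mu_*=\min\{\tau-\tau_*,\ T-T_h\}.
\]
\begin{itemize}
\item[1.] If $\tau<\tau_*-C_0\ell$, there is no admissible control.
\item[2.] If $\mu_*\ge C_0\ell$, optimal controls exist, they satisfy \eqref{eq:cap} also after $T$, and the optimal value $J^*$ obeys
\[
\Big|\ln\Big(\frac1R-J^*\Big)+\frac{\rho\mu_*}2\Big|\le C_0\ell .
\]
\item[3.] For every $\eta>0$ there is $\delta_\eta>0$, depending only on $\eta,n,\sigma_s,R$, with the following property. If $K\ell\le\delta_\eta$ and $C_0\ell\le\tau-\tau_*\le T-T_h$, then every optimal control satisfies, after relabelling the regions,
\[
\sup_{t\ge0}\big|x_j(t)-\xi_j^*(Kt)\big|\le\eta,\qquad
\int_0^\infty\big|y_j(t)-nK\chi_j(Kt)\big|\,dt\le\eta\qquad\text{for all }j.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For the regional problem let $I_*=G_n$ and $\hat I=\min_jI(\zeta_j)$. For the national problem let $I_*=H_n$ and $\hat I=\frac1n\sum_jI(\zeta_j)$. By Lemmas~\ref{le:dominate}, \ref{le:snake} and~\ref{le:queue}, every admissible control has $\hat I\le I_*$. Apply Lemma~\ref{le:load} to a region attaining the minimum in the first case, and average it over the regions in the second. After division by $R$ we obtain
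\begin{equation}\label{eq:master}
E+\frac{I_*-\hat I}{RK}\le\rho(\tau-\tau_*)+C\ell .
\end{equation}

{\it 1.} Both terms on the left of \eqref{eq:master} are non-negative, so an admissible control requires $\tau\ge\tau_*-C\ell/\rho$.

{\it 2.} Let $C_0\ge2C_1$. Lemma~\ref{le:construct} with $m=\mu_*-C_1\ell$ gives an admissible control with $E\ge\rho\mu_*-C\ell$. By \eqref{eq:E}, every optimal control satisfies the same bound with a larger $C$. Inequality \eqref{eq:master} and Lemma~\ref{le:deadline} give the opposite bound. Thus every optimal control has
\begin{equation}\label{eq:Eopt}
|E-\rho\mu_*|\le C\ell ,
\end{equation}
with $C$ independent of $C_0$. The estimate of $J^*$ follows from \eqref{eq:E}. For large $C_0$ we also get $E\ge\ell$. Hence $y_j\le P_j(T)\le K$ after $T$, and $x_{j,\infty}=1/R-O(\sqrt K)$.

{\it 3.} Take any sequence of data and optimal controls as in the statement, with $K\ell\to0$. It suffices to show that both quantities tend to zero along a subsequence, for some labelling. Here $\mu_*=\tau-\tau_*$, so \eqref{eq:master} and \eqref{eq:Eopt} give $0\le I_*-\hat I\le CK\ell\to0$.

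The functions $\zeta_j$ and the schedules of Lemma~\ref{le:dominate} are Lipschitz with constant $n$. Along a subsequence they converge uniformly to functions $\tilde\zeta_j$ and to a schedule $\tilde\xi$, with $\tilde\xi_j\le\tilde\zeta_j$. The minimum, respectively the mean, of the $I(\tilde\zeta_j)$ is $I_*$, and $I(\tilde\xi_j)\ge I(\tilde\zeta_j)$. The equality cases of Lemmas~\ref{le:snake} and~\ref{le:queue} show that $\tilde\xi=\xi^*$ after relabelling, and that $I(\tilde\xi_j)=I(\tilde\zeta_j)$ for all $j$. Hence $\tilde\zeta_j=\xi_j^*$.

For $t\le T_h$ we have $\max\{q_j(t)-nK,\,x_{j,\infty}\}\le x_j(t)\le\zeta_j(Kt)$, so $x_j(t)=\zeta_j(Kt)+O(\sqrt K)$. For $t\ge T_h$ we have $x_{j,\infty}\le x_j(t)\le\zeta_j(S)$, and both bounds tend to $1/R$. This proves the first assertion.

On the time interval corresponding to a turn of region $j$ from $\alpha$ to $\beta$, the integral of $y_j$ is the decrease of $q_j$, which tends to $\alpha-\beta$. The integral of $nK$ over that interval equals $\alpha-\beta$, and $y_j\le nK$ there. So the integral of $|y_j-nK|$ over it tends to zero. Finally, $\int_0^\infty y_j\,dt=1-x_{j,\infty}\to S$, which is the sum of $\alpha-\beta$ over the turns of $j$. The integral of $y_j$ outside its turns therefore tends to zero.
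\end{proof}

\begin{remark}\label{re:saving}
For $n=1$ the thresholds \eqref{eq:thresholds} agree to leading order with the minimal cost found in \cite{Miclo,Molina}. Relative to that value, sharing beds lowers the threshold by the fractions
\begin{equation}\label{eq:saving}
\Big(1-\frac1n\Big)\frac{G-L}{R-1-L}\quad\text{(regional)},\qquad
\Big(1-\frac1n\Big)\frac{H-L}{R-1-L}\quad\text{(national)}.
\end{equation}
Two regions already give half of the largest saving. The constant in \eqref{eq:master} does not depend on $n$, so letting $n$ grow as $K\to0$ cannot improve on the limits of \eqref{eq:saving}. Both fractions are less than $1/2$, because $L>S$, and the second tends to $1/2$ as $n,R\to\infty$.
\end{remark}

Theorem~\ref{th:main} does not say how small $K$ must be. The next result gives an explicit condition under which the common policy fails.

\begin{theorem}\label{th:finite}
Let $n\ge2$, $0\le\sigma_s<1<R$ and $0<y_0\le K<1$. Let $\sigma$ be an admissible one-region control of the form \eqref{eq:four}, with $\mu>0$, $t_2+\mu<T$ and $y<K$ on $(t_2,T]$. Put
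\[
D=\Big(\sqrt{x(t_1)}-\sqrt{x(t_2)}\Big)^2\Big(1-\frac{35K}{32\,x(t_2)}\Big).
\]
Applying $\sigma$ in every region is not optimal for the national problem if $D>\pi^2K/8$, and is not optimal for the regional problem if $D>\pi^2K/2$.
\end{theorem}

\begin{proof}
Let $f$ be smooth with compact support in $(t_1,t_2)$. Take small non-zero numbers $\varepsilon_j$ with $\sum_j\varepsilon_j=0$, and on $[t_1,t_2]$ put
\begin{equation}\label{eq:perturb}
y_j=K-\varepsilon_jf',\qquad x_j=x+\varepsilon_j(f+f'),\qquad \sigma_j=\frac{1+y_j'/y_j}{x_j}.
\end{equation}
Leave everything unchanged elsewhere. Since $(x_j+y_j)'=-y_j$, these functions solve \eqref{eq:sir}, and the mean prevalence is unchanged. On the support of $f$ we have $1<\sigma<R$, so $\sigma_j\in(\sigma_s,R)$ there when $\varepsilon_j$ is small. We show in the Supplement that
\begin{equation}\label{eq:expand}
\int_0^T(\sigma_j-\sigma)\,dt=-\varepsilon_j\int\frac f{x^2}\,dt+\varepsilon_j^2Q(f)+o(\varepsilon_j^2),
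\qquad Q(f)=\int\Big(\frac{f^2}{x^3}-\frac{f'^2}{2Kx^2}\Big)dt,
\end{equation}
and that, in the variables $u=\sqrt{8x/K}$ and $w=u^{-5/2}f$,
\begin{equation}\label{eq:Q}
Q(f)=\frac{128}{K^3}\int\Big[\Big(1-\frac{35}{4u^2}\Big)w^2-\Big(\frac{dw}{du}\Big)^2\Big]du .
\end{equation}

The coefficient of $w^2$ is at least $\omega=1-35K/(32\,x(t_2))$. Any interval of values of $u$ whose length $\lambda$ satisfies $\omega\lambda^2>\pi^2$ therefore supports a smooth $w$ with $Q>0$: take an approximation of one arch of a sine. For the whole boundary arc, $\omega\lambda^2=8D/K$.

If $D>\pi^2K/8$, choose $f$ with $Q(f)>0$. The first-order terms in \eqref{eq:expand} cancel in the sum over $j$, so the mean load strictly decreases. If $D>\pi^2K/2$, each half of the range of $u$ supports a function with $Q>0$. Some non-zero linear combination $f$ of the two has $\int f/x^2\,dt=0$, and $Q(f)>0$ because the supports are disjoint. Then every load strictly decreases.

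In both cases we use part of the saving to prolong the strict quarantine slightly, by the same amount in all regions. This is possible because $t_2+\mu<T$. It preserves \eqref{eq:cap} by continuity, because $y<K$ on $[t_2+\mu,T]$. By \eqref{eq:P} it strictly lowers every $P_j(T)$, and so raises every $x_{j,\infty}$.
\end{proof}

\begin{remark}\label{re:travel}
Theorem~\ref{th:finite} survives weak transmission between regions. Replace the incidence in \eqref{eq:sir} by $\sigma_jx_j((1-\kappa)y_j+\kappa\bar y)$, where $\bar y$ is the mean prevalence. Trajectories under a common control do not change. The improved trajectories are produced by the controls $\sigma_jy_j/((1-\kappa)y_j+\kappa\bar y)$, which differ from $\sigma_j$ only on the support of $f$ and tend to it uniformly as $\kappa\to0$. Since only part of the saving was spent, they are admissible for small $\kappa$.
\end{remark}

\section{Numerical results}\label{se:num}

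The numbers in this section are evaluations of the formulas above. Table~\ref{tab} lists the limiting savings \eqref{eq:saving}. As the thresholds are proportional to $1/K$, these are also the leading-order savings in beds for a given tolerance. For the values shown, requiring that no region exceed the tolerance removes at least three quarters of the national saving.

\begin{table}[h]
\begin{tabular}{c|c|cc|cc}
 & end of first turn & \multicolumn{2}{c|}{regional (snake)} & \multicolumn{2}{c}{national (queue)}\\
$R$ & $1/\sqrt R$ & $n=2$ & $n\to\infty$ & $n=2$ & $n\to\infty$\\ \hline
1.5 & 0.816 & 1.5 & 2.9 & 5.9 & 11.8\\
3 & 0.577 & 3.1 & 6.2 & 13.0 & 26.0\\
6 & 0.408 & 3.9 & 7.8 & 17.5 & 35.1\\
12 & 0.289 & 4.1 & 8.1 & 20.4 & 40.8
\end{tabular}
\caption{Percentage reduction of the least admissible tolerance as $K\ell\to0$.}
\label{tab}
\end{table}

To illustrate Theorem~\ref{th:finite}, a boundary arc from $x=0.96$ to $x=0.35$ with $K=0.02$ has $D\simeq0.141$, which exceeds $\pi^2K/2\simeq0.099$. For the parameters simulated in \cite{BPSV}, namely $R=1.5$ with $K=0.03$ or $0.06$, we have $D<0.034<\pi^2K/8$, and the test is inconclusive.

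\section{Summary and future work}\label{se:summary}

For identical isolated regions with scarce shared beds and enough time, a common policy is not optimal, even when no region may be asked for more quarantine than before. In the limit of Theorem~\ref{th:main}, and when the tolerance is the tighter restriction, the optimal trajectories follow the snake. Every region but one has two separate waves, and the region that goes first also goes last. Under a national bound they follow the queue.

The characterisation is asymptotic, and we have not estimated $C_0$ or $\delta$. The exact optimum for fixed $K$ remains open, as does the regional problem with $T<T_h$ or with unequal regions. Our construction keeps waiting regions at a very low prevalence, where imported cases and random extinction would matter. Remark~\ref{re:travel} shows that the failure of the common policy does not require perfect isolation, but it would be useful to know how much travel the snake itself withstands.

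\section{Supplement}

We prove \eqref{eq:expand} and \eqref{eq:Q}. On the boundary arc $x'=-K$, so $(x^{-k})'=kKx^{-k-1}$. Expanding \eqref{eq:perturb} with $\varepsilon=\varepsilon_j$ gives, uniformly in $t$,
\[
\sigma_j=\frac1x-\varepsilon\Big(\frac{f+f'}{x^2}+\frac{f''}{Kx}\Big)
+\varepsilon^2\Big(\frac{(f+f')^2}{x^3}+\frac{(f+f')f''}{Kx^2}-\frac{f'f''}{K^2x}\Big)+o(\varepsilon^2).
\]
Integration by parts in $t$ yields
\begin{align*}
\int\frac{f''}{Kx}&=-\int\frac{f'}{x^2}, &
\int\frac{ff''}{Kx^2}&=-\int\frac{f'^2}{Kx^2}-\int\frac{2ff'}{x^3},\\
\int\frac{f'f''}{Kx^2}&=-\int\frac{f'^2}{x^3}, &
\int\frac{f'f''}{K^2x}&=-\int\frac{f'^2}{2Kx^2}.
\end{align*}
Substituting these four identities gives \eqref{eq:expand}.

Next, $x=Ku^2/8$ and $du/dt=-4/u$, so
\[
Q(f)=\frac{128}{K^3}\int\Big[f^2-\Big(\frac{df}{du}\Big)^2\Big]u^{-5}\,du ,
\]
with $u$ increasing in the integral. For $f=u^{5/2}w$, one more integration by parts gives
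\[
\int\Big(\frac{df}{du}\Big)^2u^{-5}\,du=\int\Big(\frac{dw}{du}+\frac{5w}{2u}\Big)^2du
=\int\Big[\Big(\frac{dw}{du}\Big)^2+\frac{35}{4u^2}\,w^2\Big]du ,
\]
which proves \eqref{eq:Q}.

\begin{thebibliography}{99}

\bibitem{Avram} F. Avram, L. Freddi and D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, Appl. Math. Comput. 418 (2022), 126816.

\bibitem{Balderrama22} R. Balderrama, J. Peressutti, J. P. Pinasco, F. Vazquez and C. S\'anchez de la Vega, Optimal control for a SIR epidemic model with limited quarantine, Sci. Rep. 12 (2022), 12583.

\bibitem{BPSV} R. Balderrama, M. I. Prieto, C. S\'anchez de la Vega and F. Vazquez, Optimal control for a SIR model with limited hospitalised patients, arXiv:2406.06770.

\bibitem{Bliman} P.-A. Bliman, M. Duprez, Y. Privat and N. Vauchelet, Optimal immunity control and final size minimization by social distancing for the SIR epidemic model, J. Optim. Theory Appl. 189 (2021), 408--436.

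\bibitem{Brams} S. J. Brams and A. D. Taylor, \emph{The Win-Win Solution}, Norton, 1999.

\bibitem{Britton} T. Britton and L. Leskel\"a, Optimal intervention strategies for minimizing total incidence during an epidemic, arXiv:2202.07780.

\bibitem{Contreras} S. Contreras et al., Mechanics of pandemics, arXiv:2606.00192.

\bibitem{DellaRossa} F. Della Rossa et al., Intermittent yet coordinated regional strategies can alleviate the COVID-19 epidemic: a network model of the Italian case, arXiv:2005.07594.

\bibitem{Turns} Fair turn orders for $N$ players: the Prouhet--Thue--Morse sequence, boundary terms, and when to adapt, arXiv:2612.33660.

\bibitem{Hethcote} H. W. Hethcote, The mathematics of infectious diseases, SIAM Rev. 42 (2000), 599--653.

\bibitem{KM} W. O. Kermack and A. G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927), 700--721.

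\bibitem{Ketcheson} D. I. Ketcheson, Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention, J. Math. Biol. 83 (2021), 7.

\bibitem{Li} X. Li, A. L. Bertozzi, P. J. Brantingham and Y. Vorobeychik, Optimal policy for control of epidemics with constrained time intervals and region-based interactions, arXiv:2408.02097.

\bibitem{Miclo} L. Miclo, D. Spiro and J. Weibull, Optimal epidemic suppression under an ICU constraint, arXiv:2005.01327.

\bibitem{Molina} E. Molina and A. Rapaport, An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint, arXiv:2203.05800.

\bibitem{Rowthorn} R. E. Rowthorn, R. Laxminarayan and C. A. Gilligan, Optimal control of epidemics in metapopulations, J. R. Soc. Interface 6 (2009), 1135--1144.

\bibitem{Smith} W. E. Smith, Various optimizers for single-stage production, Naval Res. Logist. Quart. 3 (1956), 59--66.

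\end{thebibliography}

\end{document}
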